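# Robbins–Monro conditions for iterations of random operators in Hilbert space, without mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic gradient descent (SGD) for linear regression in a separable Hilbert space. The features form a stationary sequence whose second moment operator has eigenvalues $\lambda_i>0$. No independence, mixing or spectral gap is assumed.

Suppose the features are bounded, the noise is nonzero and white given the features, and the steps $\gamma_n$ are below the contraction threshold and regular (for instance, $1/\gamma_n$ is nondecreasing and concave). Then SGD converges in mean square for every stationary ergodic sequence with a given marginal law if and only if it does so for the independent one. This happens exactly when
$$\Big(\sum_{k\le n}\gamma_k^2\Big)\sum_i\min\Big(\lambda_i,\ \frac1{\gamma_1+\dots+\gamma_n}\Big)\longrightarrow0 .$$

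For ergodic features with a finite fourth moment and martingale noise of bounded conditional variance, we prove almost sure convergence in norm under the Robbins–Monro conditions, provided that $\gamma_n$ is nonincreasing and $n^2\gamma_n$ is nondecreasing. Both results come from a bound on how fast the iteration forgets one sample. The bound depends on the data only through the $\lambda_i$.

## 1. Introduction

Let $\mathbb H$ be a separable real Hilbert space with inner product $\langle\cdot|\cdot\rangle$. Each $x\in\mathbb H$ determines the rank one operator $\mathcal S_x\theta=\langle\theta|x\rangle x$. Given features $x(1),x(2),\dots$ and steps $\gamma_n>0$, put
$$\mathcal T_n=I-\gamma_n\mathcal S_{x(n)},\qquad \mathcal B_{k,n}=\mathcal T_n\cdots\mathcal T_{k+1},\qquad \mathcal B_{n,n}=I .$$
These products govern SGD for the regression $y(n)=\langle\vartheta^*|x(n)\rangle+\xi_n$. The error $\theta(n)=\vartheta(n)-\vartheta^*$ of the $n$-th estimate satisfies
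$$\theta(n)=\mathcal T_n\theta(n-1)+\gamma_n\xi_nx(n)=\mathcal B_{0,n}\theta(0)+\sum_{k=1}^n\gamma_k\xi_k\,\mathcal B_{k,n}x(k).\tag{1}$$

For independent features, no noise and a constant step, Berthier, Bach and Gaillard [2] proved polynomial convergence. Ghosh, Lu and Nowicki [1] weakened the hypotheses and raised the matter of almost sure convergence. Their almost sure theorem requires either bounded features, or a fourth moment together with a spectral gap for $\mathcal S=\mathsf E[\mathcal S_x]$. Since $\mathcal S$ has finite trace, the second alternative occurs only in finite dimension. Noise and decreasing steps, again with independent data, are treated in [4, 5].

The results we know for dependent, noisy data need additional structure. The averaging method of Györfi [6] and of Walk and Zsidó [7] handles ergodic samples and steps $1/n$, but relies on stability of the mean operator. Other work is finite dimensional [8, 9], or adds regularization and a persistence of excitation condition [10]. For the noiseless Kaczmarz algorithm, Kwapień and Mycielski [11] treated independent sequences and unitary orbits. Convergence in norm is a real issue in infinite dimension, where even products of three orthogonal projections can diverge [12].

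We ask which step sizes make (1) converge when the features are only stationary and ergodic. For bounded features, regular steps and conditionally white noise, we find a necessary and sufficient condition, and it is the same as for independent features (Theorem 3). Under a fourth moment and a milder regularity of the steps, the classical conditions $\sum\gamma_n=\infty$, $\sum\gamma_n^2<\infty$ of [3] give almost sure convergence, also for certain nonlinear losses (Theorem 5).

The main difficulty is that decreasing steps destroy the stationarity of the operators $\mathcal T_n$. We restore it by starting a copy of the algorithm at every sample. At a given time, different copies use different steps, and a maximum principle for matrices controls all of them together. Two ingredients are classical. The energy estimates in Lemma 2 and Proposition 3 are variants of the worst case bounds of [13, 14]. Lemma 3 rests on Schur's bound for entrywise products and on Schoenberg's kernels of negative type [15].

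Section 2 states the results, and Section 3 collects deterministic facts about the operators. The quantitative bounds are proved in Section 4 and almost sure convergence in Section 5. Section 6 contains the proofs of the lemmata.

## 2. Main results

Throughout, $(x(n))_{n\ge1}$ is strictly stationary, $x$ has its marginal law, and $0<\mathsf E\|x\|^2<\infty$. We assume that $\mathcal S=\mathsf E[\mathcal S_x]$ is injective, since the algorithm never moves in the directions of its kernel. Let $(e_i)$ be an orthonormal eigenbasis, with eigenvalues $\lambda_i>0$. The initial error $\theta(0)$ is deterministic. Write
$$\Gamma_{k,n}=\sum_{j=k}^n\gamma_j,\qquad \Gamma_n=\Gamma_{1,n},\qquad Q_n=\sum_{j=1}^n\gamma_j^2,\qquad \Lambda(t)=\sum_i\min(\lambda_i,1/t).$$
The function $\Lambda$ is positive, nonincreasing and tends to $0$. It satisfies $\Lambda(ct)\le\Lambda(t)/c$ for $0<c\le1$. In terms of the regularity functional $\varphi_\beta(x)=\langle x|\mathcal S^{-\beta}x\rangle$ of [1, 2],
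$$\Lambda(t)\le t^{-\beta}\sum_i\lambda_i^{1-\beta}=t^{-\beta}\,\mathsf E[\varphi_\beta(x)],\qquad 0\le\beta\le1.\tag{2}$$

A function $\psi$ on $\{0,\dots,m\}$ is a *variogram* if $\psi(|t-s|)=\|z_t-z_s\|^2$ for some vectors $z_0,\dots,z_m$ in a Hilbert space. A function on all nonnegative integers is a variogram if each of these restrictions is one.

**Assumption (A).** $\|x\|^2\le M$ almost surely, and $\varepsilon:=2-\gamma_1M>0$.

**Assumption (B).** The steps are nonincreasing, and $j\mapsto1/\gamma_{k+j}-1/\gamma_k$ is a variogram for every $k\ge1$.

**Assumption (C).** Conditionally on the whole feature sequence, the $\xi_n$ are centered and uncorrelated, with variance $\sigma^2$.

By Lemma 1 below, (B) holds whenever $1/\gamma_n$ is nondecreasing and concave. This includes $\gamma_n=\gamma(n+n_0)^{-\kappa}$ for all $0\le\kappa\le1$ and $n_0\ge0$.

**Theorem 1 (Upper bound for the influence of one sample).** *Under (A) and (B), for all $1\le k\le n$,*
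$$\mathsf E\|\mathcal B_{k,n}x(k)\|^2\le256\,\varepsilon^{-4}\,\Lambda(\Gamma_{k,n}).$$

By (2), the bound is $O(\Gamma_{k,n}^{-\beta})$ when $\mathsf E[\varphi_\beta(x)]<\infty$. Dependence between the samples affects neither its exponent nor its constant.

Under (C), formula (1) gives
$$\mathsf E\|\theta(n)\|^2=\mathsf E\|\mathcal B_{0,n}\theta(0)\|^2+\sigma^2\,\mathsf E V_n,\qquad V_n:=\sum_{k=1}^n\gamma_k^2\|\mathcal B_{k,n}x(k)\|^2.\tag{3}$$

**Theorem 2 (Upper and lower bounds for the accumulated noise).** *Under (A) and (B),*
$$\mathsf EV_n\le544\,\varepsilon^{-4}\,Q_n\Lambda(\Gamma_n).$$
*If in addition the features are independent, then*
$$\frac1{\Gamma_n}\sum_{j=1}^n\gamma_j\,\mathsf EV_j\ge\frac16\,Q_n\Lambda(\Gamma_n).$$

**Theorem 3 (Criterion for mean square convergence).** *Fix a marginal law and steps satisfying (A) and (B), and let the noise satisfy (C) with $\sigma>0$. The following are equivalent.*

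1. *$\mathsf E\|\theta(n)\|^2\to0$ for every stationary ergodic feature sequence with this marginal law and every $\theta(0)$.*
2. *$\mathsf E\|\theta(n)\|^2\to0$ for independent features and some $\theta(0)$.*
3. *$Q_n\Lambda(\Gamma_n)\to0$.*

**Corollary 1 (Power laws).** *Assume (A), and (C) with $\sigma>0$. Let $\lambda_i\asymp i^{-p}$ with $p>1$, and $\gamma_n=\gamma n^{-\kappa}$ with $0\le\kappa\le1$. The conditions of Theorem 3 hold if and only if $\kappa>1/(p+1)$. In that range $\theta(n)\to0$ also almost surely, provided the features are ergodic and the noise is i.i.d. Gaussian and independent of them.*

The first term of (3) admits no general rate. Already for $\mathbb H=\mathbb R$ and $x\in\{0,1\}$, the probability that the first $n$ features vanish can decay arbitrarily slowly. The error in predicting the next observation does admit a rate.

**Theorem 4 (Upper bound for the prediction error).** *Assume (A) and (C), and let $1/\gamma_n$ be nondecreasing and concave. Then, for every $n\ge1$,*
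$$\mathsf E\langle\theta(n-1)|x(n)\rangle^2\le\frac{2^{10}}{\varepsilon^{3}}\Big(\|\theta(0)\|^2+\frac{\sigma^2\gamma_1}{\varepsilon}\Big)\Lambda(n\gamma_n)+\frac{2\sigma^2\gamma_n}{\varepsilon}\,\mathsf E\|x\|^2 .$$

For almost sure convergence we drop (A), (B) and (C), and consider the more general recursion
$$\theta(n)=\theta(n-1)-\gamma_n\big(h_n\langle\theta(n-1)|x(n)\rangle-\xi_n\big)\,x(n).\tag{4}$$
Here $(\mathcal F_n)$ is a filtration, $x(n)$ and $h_n$ are $\mathcal F_{n-1}$-measurable, and $\xi_n$ is $\mathcal F_n$-measurable. For some constants $\bar h$ and $\sigma$,
$$0\le h_n\le\bar h,\qquad \mathsf E[\xi_n|\mathcal F_{n-1}]=0,\qquad \mathsf E[\xi_n^2|\mathcal F_{n-1}]\le\sigma^2 .$$
We also require $\liminf h_n>0$ almost surely on the event $\{\sup_n\|\theta(n)\|<\infty\}$. Least squares is the case $h_n=1$. Later features may depend on earlier noise, as they do in autoregression.

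**Theorem 5 (Almost sure convergence).** *Let the features be stationary and ergodic, with $\mathsf E\|x\|^4<\infty$. Let $\gamma_n$ be nonincreasing and $n^2\gamma_n$ nondecreasing. If $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$, then the solution of (4) satisfies $\|\theta(n)\|\to0$ almost surely.*

**Example 1.** Take the Gaussian model $x=\sum_ix_ie_i$ of [1], with $\sum\lambda_i<\infty$. Let the coordinates evolve as independent centered stationary Gaussian sequences whose correlations tend to zero, however slowly. The features are then ergodic and have a fourth moment, so Theorem 5 applies.

**Example 2.** Let $x(n)=K(u_n,\cdot)$ for a continuous positive definite kernel on the circle, where $u_n$ is an irrational rotation started at a uniform point. These features are bounded and ergodic, and the rotation is not mixing.

With bounded features, (4) includes well specified logistic regression. If $g$ is the logistic function, take $\xi_n=y(n)-g(\langle\vartheta^*|x(n)\rangle)$, and let $h_n$ be the difference quotient of $g$ between $\langle\vartheta^*|x(n)\rangle$ and $\langle\vartheta(n-1)|x(n)\rangle$. This quotient is at most $1/4$, and it stays away from zero along any bounded trajectory.

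**Remark 1.** Some regularity of the steps is necessary in Theorem 5. Let $x(n)\in\mathbb R$ alternate between $0$ and $1$ with a random phase. Take $\gamma_n=1/n$ for even $n$ and $\gamma_n=2^{-n}$ for odd $n$. With probability $1/2$, the product $\mathcal B_{0,n}$ has a positive limit. We do not know whether monotonicity of $\gamma_n$ alone suffices.

## 3. Properties of the operators

Nothing in this section is random. We begin with the steps.

**Lemma 1 (Regular steps).**

(a) *A nondecreasing concave function $\psi$ on $\{0,\dots,m\}$ with $\psi(0)=0$ is a variogram.*

(b) *If $\gamma_n$ is nonincreasing and $n^2\gamma_n$ is nondecreasing, there are steps $\hat\gamma_n$ satisfying (B) with $\gamma_n/2\le\hat\gamma_n\le4\gamma_n$.*

(Proof: Section 6.1.)

Fix vectors $x_0,\dots,x_m\in\mathbb H$ and numbers $a_0,\dots,a_m>0$, $d_0,\dots,d_m\ge0$ and $0<\varepsilon\le2$ such that
$$\|x_t\|^2\le2d_t+(2-\varepsilon)a_j\qquad\text{for all }t,j.\tag{5}$$
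Put $T_t^{a}=I-\mathcal S_{x_t}/(a+d_t)$. We need two cases. In the *explicit* case $d_t=0$, and $T_t^a$ is the SGD operator with step $1/a$. In the *implicit* case $d_t=\|x_t\|^2$ and $T^a_t=(I+\mathcal S_{x_t}/a)^{-1}$. There (5) holds with $\varepsilon=2$ for arbitrary vectors.

**Property 1 (Contraction).** For $a\in\{a_0,\dots,a_m\}$ and $y\in\mathbb H$,
$$\|y\|^2-\|T_t^ay\|^2=\frac{2a+2d_t-\|x_t\|^2}{(a+d_t)^2}\,\langle y|x_t\rangle^2\ \ge\ \frac{\varepsilon a}{(a+d_t)^2}\,\langle y|x_t\rangle^2 .$$

**Lemma 2 (Energy of a single run).** *The vectors $v_t=\dfrac{\sqrt{a_t}}{a_t+d_t}\,T_m^{a_m}\cdots T_{t+1}^{a_{t+1}}x_t$ satisfy*
$$\sum_{t=0}^m\|v_t\|^2\le\frac4{\varepsilon^2}\sum_i\min\Big(1,\ \sum_{t=0}^m\frac{\langle x_t|e_i\rangle^2}{a_t}\Big).$$
(Proof: Section 6.2.)

We now start a new run at each index $s$, with its own clock. Set $u^s(t)=0$ for $t<s$, and
$$u^s(s)=\frac{x_s}{a_0+d_s},\qquad u^s(t)=T_t^{a_{t-s}}u^s(t-1)\quad(t>s).$$
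Then $u^s(t)=u^s(t-1)+C_{ts}x_t$, where the lower triangular matrix $C$ is defined by
$$(a_{t-s}+d_t)\,C_{ts}+\langle u^s(t-1)|x_t\rangle=\delta_{ts},\qquad t\ge s.\tag{6}$$
Below, $\circ$ is the entrywise product, and matrix norms are operator norms on $\mathbb R^{m+1}$.

**Property 2 (The shifted runs solve one matrix equation).** Let $L_{tk}=\langle x_t|x_k\rangle$ for $k<t$ and $L_{tk}=0$ otherwise. Put $A=a_0I+\operatorname{diag}(d_t)+L$ and $\Psi_{ts}=a_{|t-s|}-a_0$. Then
$$AC+\Psi\circ C=I,\qquad\text{and}\qquad\langle\eta|A\eta\rangle\ge\frac{\varepsilon a_0}2\,|\eta|^2\quad\text{for all }\eta\in\mathbb R^{m+1}.\tag{7}$$
The equation restates (6), because $\langle u^s(t-1)|x_t\rangle=(LC)_{ts}$. The inequality follows from (5) and the identity $2\langle\eta|L\eta\rangle=\|\sum_t\eta_tx_t\|^2-\sum_t\eta_t^2\|x_t\|^2$.

**Lemma 3 (Entrywise products and a maximum principle).** *Let $C$ be a real square matrix indexed by $\{0,\dots,m\}$.*

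(a) *If $F_{ts}=\langle f_t|f'_s\rangle$ for vectors of norm at most $1$, then $\|F\circ C\|\le\|C\|$.*

(b) *If $\Psi_{ts}=\psi(|t-s|)$ for a variogram $\psi$, then $\|\Psi\circ C\|\le4(\max\psi)\|C\|$.*

(c) *If $\Psi$ is as in (b) and (7) holds, then $\|C\|\le2/(\varepsilon a_0)$.*

(Proof: Section 6.3.)

The bound in (c) does not depend on the size of $\psi$. This is what allows the steps to decrease by an unbounded factor.

## 4. Bounds on convergence

**Proposition 1 (Comparison of the shifted runs with a single run).** *In the setting of Section 3, suppose that $a_j$ is nondecreasing and that $j\mapsto a_j-a_0$ is a variogram. Then*
$$\sum_{s=0}^m\frac{\|a_0u^s(m)\|^2}{a_s}\le\frac{256}{\varepsilon^4}\sum_i\min\Big(1,\ \sum_{t=0}^m\frac{\langle x_t|e_i\rangle^2}{a_t}\Big).$$

*Proof.* We regard each shifted run as the unshifted run with an input. By (6), for $t\ge s$,
$$u^s(t)-T_t^{a_t}u^s(t-1)=\Big(C_{ts}+\frac{\langle u^s(t-1)|x_t\rangle}{a_t+d_t}\Big)x_t=\frac{\delta_{ts}+(a_t-a_{t-s})C_{ts}}{a_t+d_t}\,x_t .$$
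Iterating, with $v_t$ as in Lemma 2,
$$\frac{u^s(m)}{\sqrt{a_s}}=\sum_{t\ge s}W_{ts}v_t,\qquad W_{ts}=\frac{\delta_{ts}}{a_s}+\frac{a_t-a_{t-s}}{\sqrt{a_ta_s}}\,C_{ts}.$$
Set $W_{ts}=0$ for $t<s$.

Write $a_{|t-s|}-a_0=\|z_t-z_s\|^2$ with $z_0=0$. Then $\|z_t\|^2=a_t-a_0\le a_t$ and
$$a_t-a_{t-s}=2\langle z_t|z_s\rangle-\|z_s\|^2.$$
The unit vectors $f_t=a_t^{-1/2}\mathbf 1_{[0,a_t]}\in L^2(\mathbb R)$ satisfy $\langle f_t|f_s\rangle=\sqrt{a_s/a_t}$ for $t\ge s$. Hence, for $t\ge s$,
$$\frac{a_t-a_{t-s}}{\sqrt{a_ta_s}}=2\Big\langle\frac{z_t}{\sqrt{a_t}}\Big|\frac{z_s}{\sqrt{a_s}}\Big\rangle-\Big\langle f_t\Big|\frac{\|z_s\|^2}{a_s}f_s\Big\rangle .$$
Since $C$ is lower triangular, Lemma 3(a) and (c) give
$$\|W\|\le\frac1{a_0}+3\|C\|\le\frac8{\varepsilon a_0}.$$
Finally $\sum_s\|u^s(m)\|^2/a_s\le\|W\|^2\sum_t\|v_t\|^2$, and Lemma 2 completes the proof. ∎

Let $\tilde{\mathcal B}_{k,n}$ be defined like $\mathcal B_{k,n}$, with each factor $\mathcal T_j$ replaced by $(I+\gamma_j\mathcal S_{x(j)})^{-1}$.

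**Proposition 2 (Upper bound).** *Theorem 1 holds. Moreover, under (B) alone,*
$$\mathsf E\,\frac{\|\tilde{\mathcal B}_{k,n}x(k)\|^2}{(1+\gamma_k\|x(k)\|^2)^2}\le16\,\Lambda(\Gamma_{k,n}).$$

*Proof.* Take $m=n-k$, $x_t=x(k+t)$ and $a_t=1/\gamma_{k+t}$. Use the explicit case for Theorem 1 and the implicit case for the second claim. In each case the quantity to be bounded is $\mathsf E\|a_0u^0(m)\|^2$.

By stationarity, $u^s(m)$ has the law of $u^0(m-s)$. By Property 1, $\|u^0(m-s)\|\ge\|u^0(m)\|$. Taking expectations in Proposition 1 and using the concavity of $\min(1,\cdot)$, we obtain
$$\Gamma_{k,n}\,\mathsf E\|a_0u^0(m)\|^2\le\frac{256}{\varepsilon^4}\sum_i\min(1,\Gamma_{k,n}\lambda_i)=\frac{256}{\varepsilon^4}\,\Gamma_{k,n}\Lambda(\Gamma_{k,n}).\qquad∎$$

**Corollary 2.** *Assume (B), ergodicity and $\Gamma_n\to\infty$. Almost surely, $\tilde{\mathcal B}_{m,n}\theta\to0$ as $n\to\infty$ for every $m\ge0$ and every $\theta\in\mathbb H$. Under (A) the same holds for $\mathcal B_{m,n}$.*

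*Proof.* The two cases have the same proof, so we write it for $\mathcal B$. The norm $\|\mathcal B_{k,n}x(k)\|$ is nonincreasing in $n$. By Proposition 2 it therefore tends to $0$ almost surely, for every $k$.

The difference $(\mathcal B_{k,n}-\mathcal B_{k-1,n})x(j)$ is a multiple of $\mathcal B_{k,n}x(k)$, with a coefficient that does not depend on $n$. Summing over $m<k\le j$ shows that $\mathcal B_{m,n}x(j)\to0$ for every $j>m$.

By the ergodic theorem, $\{x(j):j>m\}$ is almost surely dense in the support of the marginal law. A vector orthogonal to this support lies in $\ker\mathcal S=\{0\}$. Thus the contractions $\mathcal B_{m,n}$ tend to zero on a dense subspace, and so on all of $\mathbb H$. ∎

*Proof of Theorem 2.* In the explicit case Lemma 2 reads
$$\sum_{k=1}^n\gamma_k\|\mathcal B_{k,n}x(k)\|^2\le\frac4{\varepsilon^2}\sum_i\min\Big(1,\ \sum_{k=1}^n\gamma_k\langle x(k)|e_i\rangle^2\Big).\tag{8}$$
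The right side has expectation at most $4\varepsilon^{-2}\Gamma_n\Lambda(\Gamma_n)$.

Let $l\le n$ be the largest index with $\Gamma_{l,n}\ge\Gamma_n/2$. By Theorem 1, the terms $k\le l$ contribute at most $512\varepsilon^{-4}Q_n\Lambda(\Gamma_n)$ to $\mathsf EV_n$. Maximality of $l$ gives $\Gamma_l>\Gamma_n/2$, so for $k>l$ we have
$$\gamma_k\le Q_l/\Gamma_l\le2Q_n/\Gamma_n.$$
By (8), these terms contribute at most $8\varepsilon^{-2}Q_n\Lambda(\Gamma_n)$. The upper bound follows because $\varepsilon\le2$.

Now let the features be independent. Conditioning on $x(k)$ and applying Jensen's inequality gives
$$\mathsf E\|\mathcal B_{k,j}x(k)\|^2\ge\sum_i\lambda_i\pi_j(\lambda_i),\qquad\pi_j(\lambda)=\prod_{l=k+1}^j(1-\gamma_l\lambda)^2 .\tag{9}$$
Fix an eigenvalue $\lambda$ and put $J=\sum_{j=k}^n\gamma_j\lambda\pi_j$. Since $\pi_k=1$ and $\pi_j-\pi_{j+1}\le2\gamma_j\lambda\pi_j$, we have $\pi_j\ge1-2J$ for $k\le j\le n$. Hence $J\ge(1-2J)\lambda\Gamma_{k,n}$, which implies $J\ge\frac13\min(1,\lambda\Gamma_{k,n})$. Summing over the eigenvalues and over $k$,
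$$\sum_{j=1}^n\gamma_j\mathsf EV_j\ge\frac13\sum_{k=1}^n\gamma_k^2\,\Gamma_{k,n}\Lambda(\Gamma_{k,n})\ge\frac{\Lambda(\Gamma_n)}3\sum_{k\le j\le n}\gamma_k^2\gamma_j\ge\frac{\Lambda(\Gamma_n)}6\,Q_n\Gamma_n .$$
The last step uses $\gamma_k^2\gamma_j\ge\gamma_j^2\gamma_k$ for $k\le j$. ∎

*Proof of Theorem 3.* Condition 1 clearly implies condition 2.

Assume condition 2, so that $\mathsf EV_n\to0$ by (3). If $\sum\gamma_n$ were finite, we could choose $k$ with $\lambda_1\sum_{j>k}\gamma_j\le1/4$. Then (9) would give $\mathsf EV_n\ge\gamma_k^2\lambda_1/2$ for all $n\ge k$. Therefore $\Gamma_n\to\infty$. The weighted averages in Theorem 2 then tend to zero, and condition 3 follows.

Assume condition 3. Since $Q_n\ge\gamma_1^2$, it forces $\Gamma_n\to\infty$. The first term of (3) tends to zero by Corollary 2 and dominated convergence. The second tends to zero by Theorem 2. ∎

*Proof of Theorem 4.* For $0\le k<n$ put $\rho_k=\|\mathcal B_{k,n-1}^*x(n)\|^2$, and let $m=\lfloor\varepsilon n/64\rfloor$. We first bound $\mathsf E\rho_{n-m-1}$ by running time backwards. Apply Section 3 with $x_t=x(n-t)$, $a_t=1/\gamma_{n-t}$ and $d_t=0$. Then $\|a_0u^0(m)\|^2=\rho_{n-m-1}$.

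The function $j\mapsto a_j-a_0$ is concave. By concavity and positivity of $1/\gamma_k$,
$$0\le a_{j-1}-a_j\le\frac{a_0}{n-j}\le b:=\frac{2a_0}n,\qquad1\le j\le m.$$
So $a_j-a_0=(a_j-a_0+bj)-bj$ is, by Lemma 1(a), a difference of two variograms. Each is bounded by $bm\le\varepsilon a_0/32$. Lemma 3(b) gives $\|\Psi\circ C\|\le\frac{\varepsilon a_0}4\|C\|$, and (7) yields
$$\frac{\varepsilon a_0}2\|C\|\le\|AC\|\le1+\frac{\varepsilon a_0}4\|C\| .$$
Thus $\|C\|\le4/(\varepsilon a_0)$ and $\|AC\|\le2$.

Next, $u^s(t)=T_t^{a_0}u^s(t-1)+(AC)_{ts}\,x_t/a_0$. Hence $a_0u^s(m)=\sqrt{a_0}\sum_t(AC)_{ts}v_t$, where the $v_t$ are those of Lemma 2 for the constant sequence $a_0,\dots,a_0$. Using stationarity as in Proposition 2, we get
$$\mathsf E\rho_{n-m-1}\le\frac{4a_0}{m+1}\,\mathsf E\sum_t\|v_t\|^2\le\frac{16}{\varepsilon^2}\Lambda\big((m+1)\gamma_n\big)\le\frac{2^{10}}{\varepsilon^3}\Lambda(n\gamma_n).\tag{10}$$

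Property 1 gives $\varepsilon\gamma_k\langle\mathcal B_{k,n-1}x(k)|x(n)\rangle^2\le\rho_k-\rho_{k-1}$. By (1) and (C), the expectation of $\langle\theta(n-1)|x(n)\rangle^2$ given the features is therefore at most
$$\|\theta(0)\|^2\rho_0+\frac{\sigma^2}\varepsilon\sum_{k=1}^{n-1}\gamma_k(\rho_k-\rho_{k-1})\le\Big(\|\theta(0)\|^2+\frac{\sigma^2\gamma_1}\varepsilon\Big)\rho_{n-m-1}+\frac{\sigma^2\gamma_{n-m}}\varepsilon\|x(n)\|^2 .$$
Since $a_m\ge a_0-bm\ge a_0/2$, we have $\gamma_{n-m}\le2\gamma_n$. Now take expectations and apply (10). ∎

## 5. Almost sure convergence

The next proposition concerns every path that moves along the features with finite energy. Its exceptional null set does not depend on the path. This lets us apply it to (4), where the effective steps $\gamma_nh_n$ are random.

**Proposition 3 (Paths of finite energy).** *Let the features be ergodic. Let $\gamma_n$ be nonincreasing, $n^2\gamma_n$ nondecreasing and $\sum\gamma_n=\infty$. Almost surely, the following holds for all sequences $w(n)\in\mathbb H$ and $c_n\in\mathbb R$. If $w(n)=w(n-1)+c_nx(n)$ for all large $n$, and*
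$$\sum_n\Big(\frac{c_n^2}{\gamma_n}+\gamma_n\langle w(n)|x(n)\rangle^2\Big)<\infty,\tag{11}$$
*then $\|w(n)\|\to0$.*

*Proof.* Condition (11) is unchanged when the steps are replaced by comparable ones. By Lemma 1(b) we may therefore assume (B). We work on the event of Corollary 2.

Fix a large $m$, and for $n\ge m$ put $\Delta(n)=w(n)-\tilde{\mathcal B}_{m,n}w(m)$. Let $r_n=\langle w(n)|x(n)\rangle$ and $q_n=\langle\Delta(n)|x(n)\rangle$. The definition of the implicit step gives
$$\Delta(n)-\Delta(n-1)=\big(c_n+\gamma_n(r_n-q_n)\big)x(n).$$
Consequently,
$$\begin{aligned}\|\Delta(n)\|^2-\|\Delta(n-1)\|^2&\le2\langle\Delta(n)|\Delta(n)-\Delta(n-1)\rangle\\&=2q_n(c_n+\gamma_nr_n)-2\gamma_nq_n^2\\&\le\frac{(c_n+\gamma_nr_n)^2}{2\gamma_n}\le\frac{c_n^2}{\gamma_n}+\gamma_nr_n^2 .\end{aligned}$$
We have $\Delta(m)=0$ and $\tilde{\mathcal B}_{m,n}w(m)\to0$. So $\limsup_n\|w(n)\|^2$ is at most the tail of the series (11) beyond $m$. Let $m\to\infty$. ∎

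*Proof of Theorem 5.* Let $G_n=\{\gamma_n\bar h\|x(n)\|^2\le1\}$ and $\Omega_m=\bigcap_{n>m}G_n$. Markov's inequality gives
$$\mathsf P(\Omega_m^c)\le\bar h^2\,\mathsf E\|x\|^4\sum_{n>m}\gamma_n^2\longrightarrow0 .$$

We first separate the noise that arrives after time $m$. Put $Z(m)=0$ and
$$Z(n)=\big(I-\mathbf 1_{G_n}\gamma_nh_n\mathcal S_{x(n)}\big)Z(n-1)+\gamma_n\xi_nx(n),\qquad n>m.$$
The operator in brackets is an $\mathcal F_{n-1}$-measurable contraction, so
$$\mathsf E\big[\|Z(n)\|^2\,\big|\,\mathcal F_{n-1}\big]\le\|Z(n-1)\|^2+\sigma^2\gamma_n^2\|x(n)\|^2.$$
Stopping when $\|Z(n)\|$ first exceeds $\delta>0$ yields
$$\mathsf P\Big(\sup_{n\ge m}\|Z(n)\|>\delta\Big)\le\frac{\sigma^2\,\mathsf E\|x\|^2}{\delta^2}\sum_{n>m}\gamma_n^2 .\tag{12}$$

Let $w(n)=\theta(n)-Z(n)$ and $r_n=\langle w(n-1)|x(n)\rangle$. On $\Omega_m$, for $n>m$,
$$w(n)=w(n-1)-\gamma_nh_nr_nx(n),\qquad\|w(n)\|^2\le\|w(n-1)\|^2-\gamma_nh_nr_n^2 .$$
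Together with (12), this shows that $\theta(n)$ is almost surely bounded on $\Omega_m$. Hence $\liminf h_n>0$ there, and so $\sum\gamma_nr_n^2<\infty$.

The coefficients $c_n=-\gamma_nh_nr_n$ satisfy $c_n^2/\gamma_n\le\bar h^2\gamma_nr_n^2$, and $|\langle w(n)|x(n)\rangle|\le|r_n|$. Thus (11) holds, and $w(n)\to0$ almost surely on $\Omega_m$ by Proposition 3.

It follows that $\mathsf P(\limsup\|\theta(n)\|>\delta)$ is at most $\mathsf P(\Omega_m^c)$ plus the right side of (12). Both tend to zero as $m\to\infty$. ∎

*Proof of Corollary 1.* For $t\ge1$ we have $\Lambda(t)\asymp t^{-(1-1/p)}$. If $\kappa\ge1/2$, this gives $Q_n\Lambda(\Gamma_n)\to0$. If $\kappa<1/2$, it gives
$$Q_n\Lambda(\Gamma_n)\asymp n^{-\nu},\qquad\nu=\frac{\kappa(p+1)-1}p .$$
The first assertion follows.

For $\kappa>1/2$, almost sure convergence is a case of Theorem 5. Let $1/(p+1)<\kappa\le1/2$, so that $\nu>0$. By (8) and Property 1, for $2N\le n\le4N$,
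$$V_n\le\sum_{k\le N}\gamma_k^2\|\mathcal B_{k,2N}x(k)\|^2+\frac{4\gamma_N}{\varepsilon^2}\sum_i\min\Big(1,\sum_{k\le4N}\gamma_k\langle x(k)|e_i\rangle^2\Big).$$
By Theorem 1, the right side has expectation $O(N^{-\nu}\log N)$. The Borel–Cantelli lemma along $N=2^j$ gives $V_n=O(n^{-\nu/2})$ almost surely.

Given the features, the sum in (1) is a centered Gaussian vector with mean squared norm $\sigma^2V_n$. The $2q$-th moment of its norm is at most a constant, depending on $q$, times $(\sigma^2V_n)^q$. This is summable in $n$ for $q>2/\nu$, so the sum in (1) tends to zero almost surely. The remaining term of (1) tends to zero by Corollary 2. ∎

## 6. Proofs of technical lemmata

### 6.1. Proof of Lemma 1

Nonnegative linear combinations and convergent integrals of variograms are variograms, as one sees by taking direct sums or integrals of the vectors.

(a) The function $\psi$ is a nonnegative combination of the functions $\min(j,l)$, $1\le l\le m$. Each of these is a variogram, since
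$$2\min(|t-s|,l)=\|\mathbf 1_{[t,t+l]}-\mathbf 1_{[s,s+l]}\|_{L^2}^2 .$$

(b) Put $a_n=1/\gamma_n$ and $F(u)=\inf_{l\ge1}a_l(1+u/l^2)$ for $u\ge0$. The function $F$ is concave and nondecreasing. It is continuous at $0$, because $a_1\le F(u)\le a_1(1+u)$. The two monotonicity hypotheses give $a_n\le F(n^2)\le2a_n$. With $b=F'(\infty)\ge0$ and the nonnegative measure $\mu=-F''$ on $(0,\infty)$,
$$F(u)=a_1+bu+\int\min(u,v)\,\mu(dv).$$

The function $f(y)=1-(1+y)e^{-y}$ increases on $[0,\infty)$ and satisfies $\frac14\min(y^2,1)\le f(y)\le\min(y^2,1)$. Define
$$\frac1{\hat\gamma_n}=a_1+bn^2+\int v\,f(n/\sqrt v)\,\mu(dv).$$
This sequence is nondecreasing and lies between $a_n/4$ and $2a_n$. To check (B), note that
$$(k+j)^2-k^2=j^2+2kj,\qquad f(h+y)-f(h)=e^{-h}\big(f(y)+h(1-e^{-y})\big).$$
The functions $j^2$ and $j$ are variograms. Both $e^{-|y|}$ and $(1+|y|)e^{-|y|}$ are characteristic functions, of the densities proportional to $(1+\omega^2)^{-1}$ and $(1+\omega^2)^{-2}$. For any real characteristic function $\chi$,
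$$1-\chi(t-s)=\tfrac12\mathsf E|e^{it\omega}-e^{is\omega}|^2.$$
So $f(j/\sqrt v)$ and $1-e^{-j/\sqrt v}$ are variograms, and hence so is $j\mapsto1/\hat\gamma_{k+j}-1/\hat\gamma_k$. ∎

### 6.2. Proof of Lemma 2

Fix a unit vector $e$ and run the iteration backwards: $y_m=e$ and $y_{t-1}=T_t^{a_t}y_t$. The operators are symmetric, so
$$q_t:=\langle e|v_t\rangle=\frac{\sqrt{a_t}}{a_t+d_t}\langle y_t|x_t\rangle,\qquad y_t-y_{t-1}=\frac{q_t}{\sqrt{a_t}}\,x_t .$$
Property 1 gives $\varepsilon\sum_tq_t^2\le1-\|y_{-1}\|^2\le1$. On the other hand,
$$1-\|y_{-1}\|^2\le2\langle e|e-y_{-1}\rangle=2\sum_t\frac{q_t\langle e|x_t\rangle}{\sqrt{a_t}}\le2\Big(\sum_tq_t^2\Big)^{1/2}\Big(\sum_t\frac{\langle e|x_t\rangle^2}{a_t}\Big)^{1/2}.$$
Together these give $\sum_tq_t^2\le4\varepsilon^{-2}\min\big(1,\sum_t\langle e|x_t\rangle^2/a_t\big)$. Sum over $e=e_i$. ∎

### 6.3. Proof of Lemma 3

Let $\eta,\zeta\in\mathbb R^{m+1}$, and let $f_t,f'_s$ be arbitrary vectors in a Hilbert space. Expand them in an orthonormal basis, bound the contribution of each coordinate using $\|C\|$, and apply the Cauchy–Schwarz inequality. This gives
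$$\Big|\sum_{t,s}\eta_tC_{ts}\zeta_s\langle f_t|f'_s\rangle\Big|\le\|C\|\Big(\sum_t\eta_t^2\|f_t\|^2\Big)^{1/2}\Big(\sum_s\zeta_s^2\|f'_s\|^2\Big)^{1/2},\tag{13}$$
which proves (a).

For (b) and (c), write $\Psi_{ts}=\|z_t\|^2+\|z_s\|^2-2\langle z_t|z_s\rangle$ with $z_0=0$. Since $\|z_t\|^2=\psi(t)$, part (b) follows by estimating the three terms separately.

For (c), choose unit singular vectors with $C\zeta=\|C\|\eta$ and $C^{\mathsf T}\eta=\|C\|\zeta$. Put $X=\sum_t\eta_t^2\|z_t\|^2$ and $Y=\sum_s\zeta_s^2\|z_s\|^2$. The first two terms of $\Psi$ contribute exactly $\|C\|X$ and $\|C\|Y$ to $\langle\eta|(\Psi\circ C)\zeta\rangle$. By (13),
$$\langle\eta|(\Psi\circ C)\zeta\rangle\ge\|C\|\big(X+Y-2\sqrt{XY}\big)\ge0 .$$
Testing (7) on this pair of vectors, we conclude that
$$1\ge\langle\eta|\zeta\rangle\ge\langle\eta|AC\zeta\rangle=\|C\|\,\langle\eta|A\eta\rangle\ge\frac{\varepsilon a_0}2\,\|C\| .\qquad∎$$
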